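# ADAPTIVE WITNESSES SUFFICE FOR HALFSPACES AND BOXES EXACTLY UP TO DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bag of points is positive when it meets an unknown region, and a point in that intersection explains the label. We ask which regions can be learned when such explanations are always valid but are selected using the training history. We determine the answer for the standard geometric classes, with no bound on bag size. Halfspaces, axis-aligned boxes, and decision trees in $\mathbb R^d$ are learnable if and only if $d\le3$. Intersections of halfspaces and one-hidden-layer ReLU networks are learnable if and only if $d\le2$. Up to these thresholds, $\widetilde O(1/\epsilon)$ examples suffice. Beyond them, no sample size guarantees an advantage over guessing. The positive result shows that a provider who keeps labels hidden must create a configuration of four targets that halfspaces in three dimensions cannot realize. The negative result divides the labels into secret shares, one for each possible history.

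## 1 INTRODUCTION

In multiple-instance learning, an input is a finite bag of points, and it is positive if one of its points lies in an unknown region. The original regions were boxes (Dietterich et al., 1997), and halfspaces became another standard choice (Andrews et al., 2002). When bags can be arbitrarily large, labels alone do not suffice to learn either class, even in the plane.

Suppose that an annotator also marks one positive point, a *witness*, in each positive training bag. Anonymous (2026) showed that the value of this information depends on how it is selected. If the choice depends only on the current bag, every class of finite VC dimension becomes learnable. If it may depend on earlier records, a specially constructed class of VC dimension two is not learnable. Providers of the second kind are called *causal*.

That work gives three guarantees against causal providers: for VC dimension one, for finite Littlestone dimension, and for linear subspaces. None covers halfplanes or rectangles, and its counterexample is built from finite fields. The classes that motivate the model were therefore left undecided. We ask:

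> *Can linear classifiers and boxes be learned from valid explanations that are chosen adaptively?*

### 1.1 Our contributions

The answer depends on the dimension of the instances. Theorem 2.2 locates the change exactly.

- **Learning up to dimension three.** Halfspaces in $\mathbb R^3$ are learnable against every causal provider, at a rate within $O(\log^2(1/\epsilon))$ of optimal. The proof gives a general sufficient condition that is closed under unions (Section 3).
- **Impossibility from dimension four.** For halfspaces and boxes in $\mathbb R^4$, a deterministic causal provider hides all unseen labels. The same holds for intersections of two halfspaces in $\mathbb R^3$ (Section 4).
- **Matching guarantees beyond halfspaces.** The sufficient condition covers boxes and decision trees in $\mathbb R^3$, polygonal regions in the plane, and all classes of sign-rank at most four. It relies on causality: planar rectangles are not learnable if the provider can see later training bags (Section 5).

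### 1.2 Related work

**Witnesses and bags.** The model and the closest results are due to Anonymous (2026), whose memoryless bound uses Montasser (2026). From that paper we also borrow the strategy of masking unseen labels with randomness stored in the target, using witnesses that name the history. Sabato & Tishby (2012) give label-only bounds that grow logarithmically with bag size.

**Adaptive providers of correct data.** Blanc & Valiant (2024) reduce adaptive statistical adversaries to oblivious ones, at a cost that depends on the size of the domain. Larsen et al. (2026) study adaptive insertion of correctly labeled examples. Braverman et al. (2026) analyze symmetric counterexample generators by a minimax argument, obtaining bounds in terms of Littlestone dimension. Hanneke et al. (2026) characterize learning from demonstrations drawn independently given the input. In our setting the witnesses are dependent, and both domain size and Littlestone dimension are unbounded.

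**Geometric and probabilistic tools.** The size of $\epsilon$-nets for halfspaces also changes between dimensions three and four (Matoušek et al., 1990; Pach & Tardos, 2013). We use Pach and Tardos's passage from rectangles to orthants and halfspaces. Our secret shares resemble those of Ito et al. (1987).

The upper bound uses the principle that conditioning on a few random coordinates removes most pairwise correlation (Montanari, 2008; Barak et al., 2011; Raghavendra & Tan, 2012). Its last step is a weighted form of a known fact: a graph drawn on points in convex position has linearly many edges if no three-edge path crosses itself (Boutin, 2003). This fact fails without convex position (Pach et al., 2004). We also use Haussler's (1995) packing bound and Freund's (1995) boosting algorithm.

## 2 PROBLEM FORMULATION

### 2.1 Bags and witnesses

Let $R$ be a finite or countable universe and $\mathcal G\subseteq2^R$ a known class. A bag is a finite set $A\subseteq R$. Under the target $G\in\mathcal G$, its label is
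$$h_G(A)=\mathbf 1\{A\cap G\ne\varnothing\}.$$
Training bags $A_1,A_2,\dots$ are i.i.d. from an unknown distribution $D$. Record $t$ consists of $A_t$, its label, and, if the label is positive, a witness $W_t\in A_t\cap G$. The error of a predictor $\widehat h$ is $\Pr_{A\sim D}[\widehat h(A)\ne h_G(A)]$. It receives no witness at test time and need not be of the form $h_G$.

### 2.2 Causal providers

A causal provider chooses $W_t$ from $G$, $D$, the bags $A_1,\dots,A_t$, and private coins. Once the coins are fixed, $W_t$ is a function of $A_1,\dots,A_t$. Upper bounds therefore need only consider deterministic providers.

Let $m^\star_{\rm cau}(\epsilon,\delta)$ be the least sample size at which some learner has error at most $\epsilon$ with probability at least $1-\delta$, for every target, distribution, and causal provider. For a family of subsets of $\mathbb R^d$, take the supremum of this quantity over its restrictions to countable $R\subset\mathbb R^d$. Countability serves only to avoid measurability questions. The family is *causally learnable* if the supremum is finite for all $\epsilon,\delta>0$.

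### 2.3 A complexity measure and the dimension thresholds

Our sufficient condition asks that every long sequence of witnesses contain two that lie in a simple part of the target. That part must be a halfspace in three features, and the features may depend on two earlier witnesses.

**Definition 2.1 (Charts and atlases).** Let $R$ be finite. A *chart* consists of maps $\psi:R\to\mathbb R^2$ and $\chi:R\to\mathbb R$, together with a *slope* $u_G\in\mathbb R^2$ and an offset $\gamma_G\in\mathbb R$ for each target. These define the *score*
$$s_G(r)=\langle u_G,\psi(r)\rangle+\chi(r)+\gamma_G .\tag{1}$$
We require the *patch* $\{r:s_G(r)\ge0\}$ to be a subset of $G$. It may be empty.

An *$\ell$-atlas* is a family of charts indexed by $R\times R\times[\ell]$ with the following property. For every $G$ and every sequence $w_1,\dots,w_\ell\in G$, there are $t_1<t_2<t_3<t_4$ and $c\in[\ell]$ such that $w_{t_3}$ and $w_{t_4}$ lie in the patch of $G$ in chart $(w_{t_1},w_{t_2},c)$.

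The *atlas number* of a class is the least $\ell$ for which every restriction to a finite universe has an $\ell$-atlas.

**Theorem 2.2 (Dimension thresholds).** *For each fixed $k$, the following classification holds.*

| Positive sets in $\mathbb R^d$ | Causally learnable if and only if |
|---|---|
| Halfspaces; unions of $k\ge1$ halfspaces | $d\le3$ |
| Axis-aligned boxes; unions of $k\ge1$ such boxes | $d\le3$ |
| Axis-aligned decision trees with at most $k$ leaves, $k\ge5$ | $d\le3$ |
| Intersections, or all Boolean combinations, of $k\ge2$ halfspaces | $d\le2$ |
| Thresholded ReLU networks with one hidden layer of $k\ge2$ units | $d\le2$ |

*There are absolute constants $c,C>0$ such that, in every learnable case, for $0<\epsilon\le1/8$ and $0<\delta\le1/4$,*
$$\frac{c\log(1/\delta)}{\epsilon}\ \le\ m^\star_{\rm cau}(\epsilon,\delta)\ \le\ (2k)^C\,\frac{\log^2(1/\epsilon)\log(1/\delta)}{\epsilon}.\tag{2}$$
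*In every other case, the minimax expected error is $1/2$ at every sample size.*

**Benchmarks.** All these classes have finite VC dimension, so memoryless witnesses make them learnable in every dimension (Anonymous, 2026). Labels alone fail whenever $d\ge2$. To see this, index $2^q$ points on a circle by binary words and let bag $i$ contain the points whose $i$th bit is one. Each class can isolate any one of these points, so it shatters the $q$ bags.

## 3 LEARNING UP TO DIMENSION THREE

**Theorem 3.1 (Learning from an atlas).** *There is an absolute constant $C$ such that every class of atlas number at most $\ell$, where $\ell\ge4$, satisfies*
$$m^\star_{\rm cau}(\epsilon,\delta)\le \ell^{C}\,\frac{\log^2(1/\epsilon)\log(1/\delta)}{\epsilon}\qquad(0<\epsilon\le1/8,\ 0<\delta\le1/4).$$

Halfspaces in $\mathbb R^3$ have atlas number at most five (Proposition 5.1). The main work is a constant-error bound when the bag distribution is known.

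**Proposition 3.2 (Known distribution).** *For each $\ell\ge4$ there is $M=\ell^{O(1)}$ with the following property. For every finite universe, every class with an $\ell$-atlas, and every $D$, some randomized learner has expected error at most $1/16$ after $M$ records, against every target and causal provider.*

### 3.1 A configuration that no chart contains

The slopes in (1) lie in a plane. The next lemma is where this matters.

**Lemma 3.3 (Four targets).** *In one chart, consider four targets with scores $s_1,\dots,s_4$ and slopes $u_1,\dots,u_4$. Suppose that the first coordinates of the slopes satisfy $x_4\le x_2\le x_3\le x_1$. Then the following statements cannot both hold.*

1. *There are instances $V,V'$ with*
$$s_1(V),s_2(V)\ge0>s_3(V),s_4(V),\qquad s_3(V'),s_4(V')\ge0>s_1(V'),s_2(V').$$
2. *There are $g_2,g_3\in\mathbb R^2$, whose second coordinates are both nonnegative or both negative, with*
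$$\langle u_2-u_a,g_2\rangle>0\quad(a=3,4),\qquad \langle u_3-u_a,g_3\rangle>0\quad(a=1,2).$$

*Proof.* Choose $u'$ on the segment $u_3u_4$ with first coordinate $x_2$. Choose $u''$ on the segment $u_1u_2$ with first coordinate $x_3$. The vectors $u_2-u'$ and $u_3-u''$ are vertical. Statement 2 gives $\langle u_2-u',g_2\rangle>0$ and $\langle u_3-u'',g_3\rangle>0$, so they are nonzero and point in the same direction.

Define the affine function
$$L(u)=\langle u,\psi(V)-\psi(V')\rangle+\chi(V)-\chi(V').$$
Then $L(u_a)=s_a(V)-s_a(V')$. By statement 1, $L$ is positive on $u_1u_2$ and negative on $u_3u_4$. Hence $L$ increases along $u_2-u'$ and decreases along $u_3-u''$, a contradiction. □

### 3.2 The learning algorithm

**Weak prediction: solve a finite game.** Pool the training bags with the query bag, and form their empirical distribution. Restrict the class to the instances in the pool. Prediction under this known distribution is a finite zero-sum game against a target and a provider. Apply an optimal strategy to the first $M$ records and the query. The remaining training bags only enlarge the pool.

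**Strong prediction: filter later records.** Run boosting on consecutive blocks of records. Each filter depends only on earlier blocks, so the accepted records again come from a causal provider.

### 3.3 Proof sketch: a walk among indistinguishable targets

By minimax, it suffices to bound the Bayes error under a prior on targets and providers. Suppose this error remains large. There is then a window of time in which posterior label probabilities barely change. In that window, posterior labels on fresh bags are nearly uncorrelated.

It follows that a fresh witness for an uncertain bag lies in very few of the plausible patches. Up to a small error, only boundedly many sets of targets have the form "all targets whose patch contains $r$". None of substantial mass can make many uncertain bags unanimously positive.

The atlas supplies two times in the window whose witnesses $U,V$ lie in one patch. Fix the records through $U$. Define a random walk by generating the records through $V$ and then resampling the target from the posterior. Each witness has a separate role.

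- **The first witness gives convex position.** An alternative history usually supplies a witness at least as deep in the current patch as $U$. Nearby targets of the walk exclude it. Subtracting the two scores separates the current slope from those of its neighbors whose patches contain $U$.
- **The second witness forbids crossings.** The witness for one step of the walk is usually excluded by the targets of a disjoint step. A line therefore separates the two steps in the plane of slopes.

Reversibility gives a three-step walk whose first and last steps interleave horizontally. This is the configuration excluded by Lemma 3.3. Appendix A proves Proposition 3.2, and Appendix B deduces Theorem 3.1.

## 4 IMPOSSIBILITY IN DIMENSION FOUR

**Theorem 4.1 (No advantage over guessing).** *Consider any of the following classes: orthants in $\mathbb R^4$, halfspaces in $\mathbb R^4$, or intersections of two halfspaces in $\mathbb R^3$. For all integers $q>m\ge1$, there is a distribution on $q$ finite bags such that every learner using $m$ records has expected error at least*
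$$\tfrac12\left(1-\tfrac mq\right)$$
*against some target and deterministic causal provider.*

We first prove the bound for an abstract family and then realize that family in each class.

### 4.1 Sharing labels among histories

**Targets.** Call a word $\pi\in[q]^m$ a *leaf*. A *share* at $\pi$ is a vector $z_\pi\in\mathbb F_2^q$ that vanishes at every coordinate occurring in $\pi$. A target is specified by an assignment $z=(z_\pi)_\pi$ of shares. Its label vector will be
$$y(z)=\sum_\pi z_\pi\in\mathbb F_2^q.$$

Let $\rho$ be a nonempty word of length at most $m$. Say that $z,z'$ *agree outside $\rho$* if $z_\pi=z'_\pi$ for every leaf that does not extend $\rho$. The token $w(\rho,z)$ records $\rho$ and the shares at those leaves. Put $G_z=\{w(\rho,z):1\le|\rho|\le m\}$, so that
$$w(\rho,z)\in G_{z'}\iff z,z'\text{ agree outside }\rho.\tag{3}$$

**Bags.** Define
$$E_i=\{w(\rho,z):\rho\text{ ends in }i,\ y(z)_i=1\}.$$
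If $\rho$ ends in $i$, every share at a leaf extending $\rho$ vanishes at $i$. The token therefore determines $y(z)_i$. It follows that $E_i$ meets $G_z$ exactly when $y(z)_i=1$. Let $D$ be uniform on the disjoint nonempty bags $E_1,\dots,E_q$.

**Provider.** When the bag indices so far form the word $\rho$ and the current bag is positive, return $w(\rho,z)$. This token belongs to the bag and to the target. On histories outside the support of $D$, or longer than $m$, return the first legal token.

**The hidden labels.** Draw the shares independently and uniformly, and condition on the complete index word $\pi$. Every observed label and witness is a function of the shares other than $z_\pi$. The coordinates of $z_\pi$ absent from $\pi$ therefore remain independent fair bits. So do the labels of all unseen bags. These bags have mass at least $1-m/q$, which proves the bound on average over $z$, and hence for some $z$.

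### 4.2 Three geometric realizations

Since $q>m$, every leaf admits at least two shares. Distinct tokens thus belong to distinct sets of targets, and any map preserving (3) is injective. Number the leaves $\pi^1,\dots,\pi^N$ lexicographically. Read the share at $\pi^j$ as a digit $z_j\in\{0,\dots,2^q-1\}$.

**Orthants.** Let $X(z)$ and $Y(z)$ have base-$2^q$ expansions $z_1\cdots z_N$ and $z_N\cdots z_1$, as in the van der Corput point set. The leaves extending $\rho$ are consecutive. Agreement outside $\rho$ thus fixes some leading digits of $X$ and some leading digits of $Y$. For each token there are consequently integers $a,b,c,e$ such that it belongs to $G_z$ exactly when
$$a\le X(z)\le b,\qquad c\le Y(z)\le e.$$
Map the token to $(a,-b,c,-e)$. Map $G_z$ to the orthant of points coordinatewise at most $(X(z),-X(z),Y(z),-Y(z))$.

**Halfspaces.** For integer vectors $n,n'\in\mathbb Z^d$,
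$$n_i\le n'_i\text{ for all }i\iff\sum_{i=1}^d(d+1)^{n_i-n'_i}\le d.\tag{4}$$
Applying $n\mapsto(5^{n_1},\dots,5^{n_4})$ to the tokens therefore turns each orthant above into a halfspace.

**Two halfspaces in $\mathbb R^3$.** Put $B=q2^q$. For a small $\tau>0$ and any word $\rho$, let $\theta_\rho=\sum_{t\le|\rho|}\rho_t\tau^t$. Define
$$F_z(\theta)=\sum_{j=1}^N z_jB^j(\theta-\theta_{\pi^j}).$$
This function is affine in $\theta$. The difference $F_z(\theta_\rho)-F_{z'}(\theta_\rho)$ is an integer polynomial in $\tau$ with no constant term. For $t\le|\rho|$, its coefficient of $\tau^t$ is
$$\sum_j(z_j-z'_j)(\rho_t-\pi^j_t)B^j.$$
Each multiplier of $B^j$ has absolute value less than $B$, so the sum vanishes only if every multiplier does. Thus the first $|\rho|$ coefficients all vanish exactly when $z,z'$ agree outside $\rho$. There are finitely many such polynomials. For sufficiently small $\tau$, agreement outside $\rho$ is therefore equivalent to
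$$|F_z(\theta_\rho)-F_{z'}(\theta_\rho)|\le\tau^{|\rho|}/2.$$
Choose a representative $z$ for each token $w(\rho,z)$, and map the token to $(\theta_\rho,F_z(\theta_\rho),\tau^{|\rho|}/2)$. Map $G_{z'}$ to
$$\{r\in\mathbb R^3:|F_{z'}(r_1)-r_2|\le r_3\},$$
an intersection of two halfspaces. This preserves (3) and completes the proof of Theorem 4.1. □

## 5 POSITIVE GUARANTEES BEYOND HALFSPACES

### 5.1 Classes with small atlases

A class has *sign-rank at most $n$* if its instances and targets can be represented in $\mathbb R^n$ so that inner products are positive for members and negative for nonmembers.

**Proposition 5.1 (Atlas numbers).**

1. *A class whose finite restrictions have sign-rank at most four has atlas number at most $5$.*
2. *Axis-aligned boxes in $\mathbb R^3$ have atlas number at most $11$.*
3. *Triangles in $\mathbb R^2$ have atlas number at most $31$.*
4. *If $\mathcal G_i$ has atlas number at most $\ell_i$, then $\{G_1\cup\dots\cup G_k:G_i\in\mathcal G_i\}$ has atlas number at most $\sum_i\ell_i$.*

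**Proof idea.** One witness splits a box into eight orthants, and (4) turns each into a halfspace. Two witnesses split a triangle into pieces with a known vertex and a known bounding ray. Each piece is described by a halfplane and one angular threshold, which together need only three features. Appendix C gives the details.

Part 1 covers halfspaces in $\mathbb R^3$ and discs in the plane. It also covers every class of VC dimension one, since those have sign-rank at most three (Alon et al., 2016). By Theorem 4.1, sign-rank five does not suffice.

*Proof of Theorem 2.2.* Subclasses inherit atlases, and lower-dimensional problems embed in higher-dimensional ones. On a finite universe, a decision tree with $k$ leaves defines a union of at most $k$ boxes.

For a Boolean combination of $k$ halfplanes, first shift the boundary lines off the finite universe without changing any membership. Triangulate their arrangement within a large triangle. This represents the target by $O(k^2)$ triangles. A planar ReLU network with $k$ hidden units has $O(k^2)$ activation patterns and is affine on each. Its positive set is therefore a Boolean combination of $O(k^2)$ halfplanes.

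Proposition 5.1 and Theorem 3.1 now give the upper bound in (2). The lower bound holds already for memoryless providers on any class of positive VC dimension (Anonymous, 2026, Proposition 2.1).

For the remaining cases, let $q\to\infty$ in Theorem 4.1. On a finite universe, an orthant in $\mathbb R^4$ is a box, and it is also a decision tree with five leaves. For affine $f_1,f_2$, the intersection $\{f_1\ge0,f_2\ge0\}$ equals $\{-\mathrm{ReLU}(-f_1)-\mathrm{ReLU}(-f_2)\ge0\}$. Random guessing attains error $1/2$. □

### 5.2 Causality is needed

An atlas uses early witnesses to choose features for later ones. This is justified because early witnesses cannot depend on later bags.

**Proposition 5.2 (Providers with foresight).** *If the provider sees all $m$ training bags before choosing witnesses, the bound of Theorem 4.1 holds for axis-aligned rectangles in the plane.*

*Proof.* Index the rows and columns of a square grid by $\{0,1\}^q$. Each row and each column is cut out by a rectangle. Let bag $i$ contain the cells $(y,y')$ with $y_i=y'_i=1$. Row $y$ and column $y$ both give it label $y_i$. Draw the bags uniformly, and draw the target uniformly from all rows and columns.

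Given the training indices, let $\bar y$ be $y$ with every unseen coordinate flipped. For both row $y$ and column $\bar y$, return their common cell on every positive bag. This is legal, and it pairs the targets. Paired targets give the same transcript and disagree on every unseen bag. □

## 6 CONCLUSION AND DISCUSSION

**What validity guarantees.** For halfspaces and boxes on at most three features, valid causal explanations remove all dependence on bag size. With four features, a guarantee uniform over bag distributions needs an assumption on how explanations are selected. The logical form of the target also matters. In $\mathbb R^3$, unions of any fixed number of halfspaces are learnable, while intersections of two are not.

**Scope and limitations.** The learner is information-theoretic, and its constants are impractical: the proof gives a factor $O(\ell^{1002})$, which we have not optimized. The lower bounds use very large bags and very small margins. A finite atlas number is sufficient for learning; we do not claim it is necessary.

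**Open questions.** Can the factor $\log^2(1/\epsilon)$ be removed? Are balls in $\mathbb R^3$ causally learnable? Are halfspaces in $\mathbb R^3$ learnable against providers with foresight?

# SUPPLEMENTARY MATERIAL

Appendix A proves the known-distribution bound. Appendix B converts it into a PAC guarantee. Appendix C constructs the atlases.

## A PROOF FOR A KNOWN DISTRIBUTION

Fix a finite universe, an $\ell$-atlas, and $D$. A *world* $\omega$ is a target together with a deterministic causal provider for $M$ rounds. Write $y_\omega$ for its bag-labeling function. There are finitely many worlds and finitely many deterministic learners. By the minimax theorem, it suffices to show that the Bayes error is at most $1/16$ under every prior on worlds. The bags are independent of the world.

Let $\mu_t$ be the posterior after $t$ records and put $p_t(A)=\mathbb E_{\omega\sim\mu_t}y_\omega(A)$. Norms and inner products of functions on bags are taken in $L^2(D)$. For a distribution $\nu$ on worlds and a function $p$ from bags to $[0,1]$, define
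$$\Delta_p(\nu)=\sup_{0\le\varphi\le1}\big\|\mathbb E_{\omega\sim\nu}[\varphi(\omega)(y_\omega-p)]\big\|.$$
When this quantity is small, no large set of worlds has average labels far from $p$. It is convex in $\nu$, being a supremum of norms of linear maps.

### A.1 A window in which little is learned

Given $p$, call a record *open* if its bag $A$ is positive and $p(A)\le63/64$. Set
$$n=128\ell,\qquad\kappa=\tfrac12n^{-5}.$$

**Lemma A.1.** *Let $0<\zeta\le1$ and $M=(n+1)\lceil(2/(\kappa\zeta))^4\rceil$. Suppose the Bayes error after $M$ records exceeds $1/16$. Then there are times $t_2<t_3<t_4\le M$, a transcript of length $t_2$ with positive probability, a function $p$, and a chart such that, conditional on that transcript:*

1. *With probability at least $\kappa$, records $t_3$ and $t_4$ are open and both witnesses lie in the target's patch.*
2. *$\mathbb E\,\Delta_p(\mu_{t_4})\le\zeta$.*

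*Proof.* Put $\xi=\kappa\zeta/2$.

**Choosing the window.** The functions $p_t$ form a martingale with values in $[0,1]$. Its increments are orthogonal, so $\sum_{t<M}\mathbb E\|p_{t+1}-p_t\|^2\le1$. Some $t_0\le M-n-1$ therefore satisfies
$$\sum_{t=t_0}^{t_0+n}\mathbb E\|p_{t+1}-p_t\|^2\le\xi^4.\tag{5}$$
Take $p=p_{t_0}$.

**Small correlations.** Fix $t\in[t_0,t_0+n]$ and condition on the first $t$ records. Let $K(A,A')$ be the covariance of $y_\omega(A)$ and $y_\omega(A')$ under $\mu_t$. For independent $\omega,\omega'\sim\mu_t$ and $0\le\varphi\le1$,
$$\begin{aligned}\|\mathbb E[\varphi(\omega)(y_\omega-p_t)]\|^4&=\big(\mathbb E[\varphi(\omega)\varphi(\omega')\langle y_\omega-p_t,y_{\omega'}-p_t\rangle]\big)^2\\&\le\mathbb E\langle y_\omega-p_t,y_{\omega'}-p_t\rangle^2=\mathbb E_{A,A'\sim D}K(A,A')^2.\end{aligned}$$
The next bag is independent of the world, and its label is part of the next record. Hence
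$$K(A,A')=\mathbb E\big[(p_{t+1}(A)-p_t(A))(y_\omega(A')-p_t(A'))\,\big|\,A_{t+1}=A'\big].$$
The second factor has absolute value at most one. By Cauchy–Schwarz, and after removing the conditioning,
$$\mathbb E\,\Delta_{p_t}(\mu_t)^4\le\mathbb E\|p_{t+1}-p_t\|^2\le\xi^4.$$
Also $\mathbb E\|p_t-p\|^2\le\xi^4$ by (5). Since $\Delta_p(\mu_t)\le\Delta_{p_t}(\mu_t)+\|p_t-p\|$, we obtain
$$\mathbb E\,\Delta_p(\mu_t)\le\xi+\xi^2\le2\xi.\tag{6}$$

**Two witnesses in one patch.** The Bayes error is $\mathbb E\min\{p_M(A),1-p_M(A)\}$, which is at most $2\mathbb E[p_M(A)(1-p_M(A))]$. Expected posterior variance is nonincreasing in time, so $\mathbb E[p(A)(1-p(A))]>1/32$. Each record after $t_0$ is thus open with probability
$$\mathbb E[p(A)\mathbf 1\{p(A)\le63/64\}]\ge\tfrac1{32}-\tfrac1{64}=\tfrac1{64}.$$
The expected number of open records in $(t_0,t_0+n]$ is at least $2\ell$. With probability at least $\ell/n$, there are at least $\ell$ of them.

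Apply the atlas property to their witnesses. There are at most $n^4\ell$ choices of four times and a chart index. So there are fixed $t_1<t_2<t_3<t_4$ in the window and a fixed $c$ for which the following event $\mathcal E$ has probability at least $n^{-5}=2\kappa$: all four records are open, and the last two witnesses lie in the target's patch in chart $(W_{t_1},W_{t_2},c)$.

By (6), the variable $\mathbf 1_{\mathcal E}-\kappa-\frac{\kappa}{2\xi}\Delta_p(\mu_{t_4})$ has nonnegative mean. Choose a transcript of length $t_2$ on which its conditional mean is nonnegative. On this transcript, $\mathcal E$ has probability at least $\kappa$, and $\Delta_p(\mu_{t_4})$ has mean at most $2\xi/\kappa=\zeta$. The transcript determines both $p$ and the chart. □

### A.2 Fresh witnesses lie in few patches

Fix a chart. Write $s_\omega$ and $u_\omega$ for the score and slope of a world's target, and put $B_r=\{\omega:s_\omega(r)\ge0\}$.

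We use Haussler's (1995) packing bound. In a set family of VC dimension at most $v$, under any probability measure, a subfamily whose pairwise symmetric differences have measure greater than $\eta\in(0,1]$ has at most $e(v+1)(2e/\eta)^v$ members.

**Lemma A.2.** *There is an absolute constant $C_0$ such that, for every $\nu$, $p$, and $0<\eta\le1$,*
$$\mathbb E_{A\sim D}\Big[\mathbf 1\{p(A)\le63/64\}\max_{r\in A}\nu(B_r)\Big]\le64\big(\eta+C_0\eta^{-2}\Delta_p(\nu)\big).$$
*The maximum over an empty bag is zero.*

*Proof.* The sets $B_r$ are halfspaces in the three parameters $(u_\omega,\gamma_\omega)$, so their VC dimension is at most four. A maximal separated subfamily gives a set $J$ of at most $C_0^2\eta^{-4}$ instances such that every $B_r$ is within $\nu$-measure $\eta$ of some $B_{r'}$ with $r'\in J$.

Let $Z_r(A)=\mathbb E_{\omega\sim\nu}[\mathbf 1_{B_r}(\omega)(y_\omega(A)-p(A))]$. If $r\in A$, every world in $B_r$ labels $A$ positive, because a patch is contained in its target. Thus, for $r\in A$,
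$$(1-p(A))\,\nu(B_r)=Z_r(A)\le\eta+\Big(\sum_{r'\in J}Z_{r'}(A)^2\Big)^{1/2}.$$
Each $\|Z_{r'}\|$ is at most $\Delta_p(\nu)$. The right side therefore has mean at most $\eta+\sqrt{|J|}\,\Delta_p(\nu)$. □

We also need an elementary fact about ranks. It will be applied conditionally.

**Lemma A.3.** *Let $(I,X)$ be a finitely supported random pair with $I\in\{0,1\}$ and $X\in\mathbb R$. Put $a(x)=\Pr[I=1,X\ge x]$. Then $\Pr[I=1,\ a(X)\le\theta]\le\theta$ for every $\theta\ge0$.*

*Proof.* Let $x$ be the least possible value of $X$ with $a(x)\le\theta$. If there is none, the event is empty. Otherwise it is contained in $\{I=1,X\ge x\}$. □

### A.3 Producing the forbidden configuration

*Proof of Proposition 3.2.* Set
$$\lambda=2^{-24}\kappa^6,\qquad\alpha=\frac{\kappa^2\lambda}{16},\qquad\zeta=\Big(\frac{\alpha}{64(1+C_0)}\Big)^3.$$
Take $M$ from Lemma A.1, so that $M=O(\ell\kappa^{-100})=O(\ell^{501})$. Suppose that the Bayes error exceeds $1/16$. From now on, condition on the transcript given by that lemma, and use its chart and its function $p$.

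Let $S$ be the records at times $(t_2,t_3]$ and $T$ the records at times $(t_3,t_4]$. Call either block open if its last record is open. In that case, denote its last witness by $U$ or $V$, respectively.

**The walk.** Fix $S$. A *step* from $\omega$ generates $T$ by giving fresh bags to the provider of $\omega$ after $S$. It then draws $\omega'$ from the posterior given $(S,T)$. If $\omega$ has the posterior law given $S$, then $\omega$ and $\omega'$ are i.i.d. given $(S,T)$. In particular,
$$(S,\omega,T,\omega')\ \text{and}\ (S,\omega',T,\omega)\ \text{have the same law}.\tag{7}$$
Let $Q_S$ be the transition kernel of this walk, and put
$$\nu_{\omega,S}=\tfrac12\big(Q_S(\omega,\cdot)+Q_S^2(\omega,\cdot)\big).$$
We have $Q_S(\omega,\cdot)=\mathbb E[\mu_{t_4}\mid\omega,S]$ and $Q_S^2(\omega,\cdot)=\mathbb E[Q_S(\omega',\cdot)\mid\omega,S]$. Convexity, (7), and Lemma A.1 therefore give $\mathbb E\,\Delta_p(\nu_{\omega,S})\le\zeta$.

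Let $S'$ be an alternative to $S$, generated by the same world from independent bags, and let $U'$ be its last witness. The last bag of $S'$ is independent of $(\omega,S)$. So is the last bag of $T$. Apply Lemma A.2 conditionally on $(\omega,S)$, with $\eta=\zeta^{1/3}$, and average:
$$\mathbb E[\mathbf 1\{S'\text{ open}\}\,\nu_{\omega,S}(B_{U'})]\le\alpha,\qquad\mathbb E[\mathbf 1\{T\text{ open}\}\,\nu_{\omega,S}(B_V)]\le\alpha.\tag{8}$$

**Exposed slopes.** Call $(\omega,S)$ *active* if $S$ is open and $s_\omega(U)\ge0$. Call an active pair *exposed* if some instance $r$ satisfies
$$s_\omega(r)\ge s_\omega(U),\qquad\nu_{\omega,S}(B_r)\le\lambda.\tag{9}$$
For open $S$, put
$$a=\Pr[S'\text{ open},\ s_\omega(U')\ge s_\omega(U)\mid\omega,S].$$
Given $\omega$, the blocks $S,S'$ are i.i.d. By Lemma A.3, the probability that $S$ is open and $a\le\kappa/4$ is at most $\kappa/4$.

If a pair is active, is not exposed, and has $a>\kappa/4$, then the first integrand in (8) has conditional mean at least $\kappa\lambda/4$. Such pairs have probability at most $4\alpha/(\kappa\lambda)=\kappa/4$. Hence
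$$\Pr[\text{active but not exposed}]\le\kappa/2.\tag{10}$$

For each exposed pair, fix an instance $r=r(\omega,S)$ satisfying (9), and let $g(\omega,S)=\psi(r)-\psi(U)$. If another world $\omega'$ has $s_{\omega'}(U)\ge0>s_{\omega'}(r)$, then (1) gives
$$\langle u_\omega-u_{\omega'},g(\omega,S)\rangle=[s_\omega(r)-s_\omega(U)]-[s_{\omega'}(r)-s_{\omega'}(U)]>0.\tag{11}$$

**Good steps.** Give each exposed pair one of two colors, according to whether the second coordinate of $g(\omega,S)$ is nonnegative. Having chosen a color, call $(\omega,S,T)$ *marked* if $(\omega,S)$ is exposed with that color, $T$ is open, and $s_\omega(V)\ge0$. By Lemma A.1 and (10), we can choose the color so that marked triples have probability at least $\kappa/4$.

Call a step $(\omega,T,\omega')$ *good* if $(\omega,S,T)$ and $(\omega',S,T)$ are both marked. Its endpoints are i.i.d. given $(S,T)$, so Jensen's inequality shows that a step is good with probability at least $\kappa^2/16$.

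**An interleaved path.** Draw $S$ and a step with endpoints $\omega_2,\omega_3$. Independently, take one further step from $\omega_2$ to $\omega_1$ and one from $\omega_3$ to $\omega_4$, all with the same $S$. Let $x_i$ be the first coordinate of $u_{\omega_i}$, and put $\beta=\kappa^2/32$. By (7), the middle step is good and has $x_2\le x_3$ with probability at least $\beta$.

Conditional on $S$ and the middle step, define
$$a_2=\Pr[\text{the step to }\omega_1\text{ is good and }x_1\ge x_3],$$
$$a_3=\Pr[\text{the step to }\omega_4\text{ is good and }x_4\le x_2].$$
Given $(\omega_2,S)$, the two steps out of $\omega_2$ are i.i.d. By Lemma A.3, the middle step is good and has $a_2\le\beta/4$ with probability at most $\beta/4$. By (7), the same argument applies to $a_3$, using the negative of the first coordinate.

Thus, with probability at least $\beta/2$, the middle step is good, $x_2\le x_3$, and $a_2,a_3>\beta/4$. The outer steps are conditionally independent, so
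$$\Pr[\text{all three steps are good},\ x_4\le x_2\le x_3\le x_1]\ge\frac\beta2\Big(\frac\beta4\Big)^2=2^{-20}\kappa^6=16\lambda.\tag{12}$$

**Excluding unwanted memberships.** When the steps to $\omega_1$ and $\omega_4$ are open, denote their last witnesses by $V$ and $V'$. Given $(\omega_2,S)$, the worlds $\omega_3$ and $\omega_4$ have laws $Q_S(\omega_2,\cdot)$ and $Q_S^2(\omega_2,\cdot)$. They are also independent of the step to $\omega_1$. This gives two bounds.

- The probability that $(\omega_2,S)$ is exposed and $B_{r(\omega_2,S)}$ contains $\omega_3$ or $\omega_4$ is at most $2\lambda$, by (9).
- The probability that the step to $\omega_1$ is open and $B_V$ contains $\omega_3$ or $\omega_4$ is at most $2\alpha$, by (8).

Reversing the path gives the same bounds for membership of $\omega_1$ or $\omega_2$ in $B_{r(\omega_3,S)}$ and in $B_{V'}$. The four events have total probability at most $4\lambda+4\alpha\le8\lambda$. Some outcome therefore satisfies the event in (12) and avoids all four.

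On this outcome, the outer steps are good, so $V,V'$ satisfy statement 1 of Lemma 3.3. All four pairs $(\omega_i,S)$ are active, so (11) gives the inequalities of statement 2 with $g_2=g(\omega_2,S)$ and $g_3=g(\omega_3,S)$. These two pairs have the same color, which gives the required sign condition. This contradicts Lemma 3.3. □

## B FROM A KNOWN DISTRIBUTION TO PAC LEARNING

### B.1 Removing knowledge of the distribution

**Lemma B.1.** *A class of atlas number at most $\ell$ has a deterministic learner that uses $m_0=8M(M+1)-1$ records and has expected error at most $1/4$, for every distribution, target, and causal provider.*

*Proof.* For every finitely supported bag distribution, restrict the class to the union of its bags, and fix a learner given by Proposition 3.2. Put $N=m_0+1$. Given training bags $A_1,\dots,A_{N-1}$ and a query $A_N$, let $\widehat D$ be the empirical distribution of all $N$ bags. Run the learner for $\widehat D$ on the first $M$ records and the query.

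Fix a deterministic provider and condition on the multiset of the $N$ bags. Then $(A_1,\dots,A_M,A_N)$ is a uniform sample without replacement from that multiset. By causality, the probability of a mistake is a function of this tuple alone.

Under sampling with replacement, the mean of that function is at most $1/16$. The two sampling laws differ in total variation by at most $\binom{M+1}2/N=1/16$. The randomized predictor therefore has expected error at most $1/8$. Replacing each prediction by its more likely value at most doubles the error. □

### B.2 Boosting with a causal provider

*Proof of Theorem 3.1.* We use boost-by-majority (Freund, 1995) and check that filtering preserves causality. Write labels and predictions as $\pm1$.

Fix a number of rounds $J$. Let $\sigma_1,\dots,\sigma_J$ be independent signs, each positive with probability $3/4$, and define
$$\Phi_j(z)=\Pr[z+\sigma_{j+1}+\dots+\sigma_J\le0].$$
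Given predictors $h_1,\dots,h_j$, let $z_j(A)=h_G(A)\sum_{i\le j}h_i(A)$, with $z_0=0$. In round $j$, use the weight
$$w_j(A)=\Phi_j(z_{j-1}(A)-1)-\Phi_j(z_{j-1}(A)+1)\in[0,1].$$
Since $\Phi_{j-1}(z)=\frac34\Phi_j(z+1)+\frac14\Phi_j(z-1)$,
$$\Phi_j(z_j(A))-\Phi_{j-1}(z_{j-1}(A))=w_j(A)\big(\mathbf 1\{h_j(A)\ne h_G(A)\}-\tfrac14\big).\tag{13}$$

Read a fresh block of $N$ records, accepting each independently with probability $w_j(A)$. This weight is computable from the observed label. If at least $m_0$ records are accepted, obtain $h_j$ by applying Lemma B.1 to the first $m_0$. Otherwise let $h_j$ be constant.

**The accepted records are causal.** Condition on all earlier rounds, and let $\pi=\mathbb E_Dw_j(A)$. If $\pi=0$, the mean of (13) is zero. Otherwise, for the analysis, extend the block until $m_0$ records have been accepted.

Condition also on the accepted positions and on all rejected bags. The accepted bags are then i.i.d. from $w_jD/\pi$. The witness of the $i$th accepted bag is a function of the first $i$ accepted bags. Lemma B.1 therefore applies, and gives expected error at most $1/4$ under $w_jD/\pi$.

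The actual $h_j$ differs from this predictor only if the block had to be extended. The mean of (13) is thus at most
$$\pi\Pr[\mathrm{Bin}(N,\pi)<m_0]=\sum_{i<m_0}\frac{i+1}{N+1}\Pr[\mathrm{Bin}(N+1,\pi)=i+1]\le\frac{m_0}{N}.$$

**Accuracy.** Hoeffding's inequality gives $\Phi_0(0)\le e^{-J/8}$. If the majority vote errs on $A$, then $\Phi_J(z_J(A))=1$. Its expected error is therefore at most $e^{-J/8}+Jm_0/N$. Choose $J=\lceil8\ln(32/\epsilon)\rceil$ and $N=\lceil32Jm_0/\epsilon\rceil$. The expected error is at most $\epsilon/16$, so the error is at most $\epsilon/4$ with probability at least $3/4$.

**Confidence.** This guarantee holds conditional on any earlier records. Repeat the procedure $K=\lceil\log_4(2/\delta)\rceil$ times on consecutive blocks. With probability at least $1-\delta/2$, some candidate has error at most $\epsilon/4$.

Select the candidate with least empirical error on $O(\epsilon^{-1}\log(K/\delta))$ fresh labeled bags. By Chernoff bounds, with probability at least $1-\delta/2$, every candidate of error at most $\epsilon/4$ has empirical error below $\epsilon/2$, and every candidate of error above $\epsilon$ has empirical error above $\epsilon/2$. The total sample size is $O(m_0\epsilon^{-1}\log^2(1/\epsilon)\log(1/\delta))$, and $m_0=O(\ell^{1002})$. □

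## C CONSTRUCTION OF THE ATLASES

*Proof of Proposition 5.1.* Fix a finite universe $R$ and one representation of each target on $R$. Whenever no patch is specified below, make it empty by taking zero slope and a sufficiently negative offset.

**Sign-rank four.** Let $r\in G$ be determined by the sign of $\langle x_G,v(r)\rangle\ne0$ in $\mathbb R^4$. After a small perturbation and positive rescaling, assume that $x_{G,3}=\pm1$ and $v_4(r)=\pm1$ for all $G$ and $r$.

For signs $\sigma,\tau$, define a chart as follows. On instances with $v_4(r)=\sigma$, put $\psi=(v_1,v_2)$ and $\chi=\tau v_3$. For targets with $x_{G,3}=\tau$, put $u_G=(x_{G,1},x_{G,2})$ and $\gamma_G=\sigma x_{G,4}$. On the remaining instances, put $\psi=0$ and make $\chi$ negative enough to exclude them from every patch.

When $x_{G,3}=\tau$, the patch is $G\cap\{v_4=\sigma\}$. Among $w_3,w_4,w_5\in G$, two have the same value of $v_4$. These four charts, used for every pair of earlier witnesses, give a $5$-atlas.

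**Boxes.** The chart indexed by $(a,b,\sigma)$, where $\sigma\in\{\pm1\}^3$, ignores $b$. Let $O=\{r:\sigma_i(r_i-a_i)\ge0\text{ for all }i\}$. For $r\in O$, put
$$n_i(r)=\#\{r'\in R:|r'_i-a_i|\le|r_i-a_i|\}.$$
For $r\notin O$, put $n_i(r)=|R|+1$.

Suppose the closed box $G$ contains $a$ and extends a distance $e_i$ from $a$ in direction $\sigma_i$ along coordinate $i$. Let $N_i=\#\{r'\in R:|r'_i-a_i|\le e_i\}$. Then $r\in G\cap O$ exactly when $n_i(r)\le N_i$ for all $i$. By (4), this set is the patch of the score
$$3\cdot4^{N_3}-4^{N_3-N_1}4^{n_1(r)}-4^{N_3-N_2}4^{n_2(r)}-4^{n_3(r)},$$
which has the form (1). Take $a=w_1$ and $b=w_2$. Two of $w_3,\dots,w_{11}$ lie in the same one of the eight orthants at $a$.

**Triangles.** Represent each target by a closed nondegenerate triangle. For $a=b$, use one chart whose patch is $\{a\}$ for every target containing $a$. This is achieved by $\psi=0$, $\chi(a)=0$, $\chi=-1$ elsewhere, and zero offset.

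For $a\ne b$, use four charts, indexed by an orientation $\sigma$ and a sign $\tau$. For $r\ne a$, let $\theta(r)\in[0,2\pi)$ be the angle from the ray $ab$ to the ray $ar$ in orientation $\sigma$. Put
$$n(r)=\#\{r'\in R\setminus\{a\}:\theta(r')\le\theta(r)\},\qquad n(a)=|R|+1.$$

Suppose the target triangle contains $a$ and $b$. Joining $a$ to its sides divides it into at most three nondegenerate closed triangles. Order them, and assign each point of the target to the first that contains it. Let $F$ be the triangle assigned to $b$. Let $H$ be the closed halfplane that contains the target and is bounded by the side of $F$ opposite $a$.

Rotate the ray $ab$ through $F$ in orientation $\sigma$, until it is about to leave $F$. Let $\theta^*\ge0$ be the angle traversed, and let $N=\#\{r'\in R\setminus\{a\}:\theta(r')\le\theta^*\}$. The set
$$P_\sigma=\{r\in R\cap H:n(r)\le N\}$$
lies in $F$. The two sets $P_\sigma$ together cover $(R\cap F)\setminus\{a\}$.

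A small perturbation writes $R\cap H$ as the set where $\tau r_2+ur_1+\gamma>0$, for some sign $\tau$ and reals $u,\gamma$, with no zero value on $R$. In the chart with this sign, use the score
$$\tau r_2+ur_1+\gamma-K^{-N-1/2}K^{n(r)}.$$
It has the form (1), with $\psi(r)=(r_1,K^{n(r)})$ and $\chi(r)=\tau r_2$. The subtracted term is at most $K^{-1/2}$ when $n(r)\le N$, and at least $K^{1/2}$ otherwise. There are finitely many targets and instances, so one sufficiently large $K$ makes the patch equal to $P_\sigma$ in every case.

Now take $31$ points of the target in sequence. If one point occurs four times, the singleton chart applies. Otherwise there is a subsequence of $11$ distinct points. Let $a$ be the first. Four of the other ten are assigned to the same triangle $F$. Let $b$ be the first of these. Two of the remaining three lie in the same $P_\sigma$, as required.

**Unions.** For each target, fix a decomposition $G=G_1\cup\dots\cup G_k$. In every chart for $\mathcal G_i$, give $G$ the slope and offset of $G_i$. Its patch is then a subset of $G$, and there are $\sum_i\ell_i$ charts for each pair of earlier witnesses. A sequence of $\sum_i\ell_i$ points of $G$ has at least $\ell_i$ terms in $G_i$ for some $i$. Apply the atlas of $\mathcal G_i$ to that subsequence. □
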